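# Tracking Low-rank Matrices with Slowly Drifting Subspaces from About $r^2$ Gaussian Measurements per Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted nuclear norm minimization is often motivated by time-varying problems, where earlier estimates supply prior subspace information. Its restricted isometry guarantees concern a single $n\times n$ matrix of rank $r$ and need at least $nr$ measurements. We study the time-varying problem itself. The column and row subspaces turn by at most $\delta$ per block, and the coefficients are bounded but otherwise arbitrary. Each block provides $p$ fresh Gaussian measurements, where $(1+\eta)r^2+O(1)\le p\le nr$ and $\eta>0$ is fixed. Put $\tau=nr/p$. We give a polynomial-time algorithm whose error, after a transient, is of order $\delta\tau$ plus the noise level on all but an arbitrarily small fixed fraction of the blocks, in expectation. It needs no prior if $\delta\lesssim\tau^{-2}$, and a row prior accurate to $60^\circ$ removes this restriction. Accuracies below $\exp(-n/r)$ are covered when $p\gtrsim r^2$. We prove that the leading term $r^2$ is optimal, and that the error $\delta\tau$ is optimal up to a constant when $\tau\ge8$. For FDD massive MIMO with $M$ antennas, $r$ paths and $T$ Gaussian pilots, $r\lesssim T\le M$, we obtain error $O(\delta Mr/T)$ plus noise in the same sense, without any prior.

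## I. Introduction

In channel estimation, dynamic imaging and collaborative filtering, a low-rank matrix must be estimated again in every time block. Its entries may change quickly while its column and row subspaces move slowly. Ardakani, Daei and Haddadi [1] propose to exploit this through the program

$$\min_Z\ \|Q_{\widetilde{\mathcal U}}ZQ_{\widetilde{\mathcal V}}\|_*\quad\text{s.t.}\quad\|y-\mathcal A(Z)\|_2\le e,\tag{1}$$

where $Q_{\widetilde{\mathcal U}}$ and $Q_{\widetilde{\mathcal V}}$ assign a separate weight to each direction of two prior subspaces. In their application to frequency division duplex (FDD) massive MIMO, the priors come from the previous block, and the aim is to save pilots.

Their theorem treats one block with priors of given accuracy. When the method is run over time, the priors must themselves be acquired and maintained from undersampled data. This leaves the main question open: how few measurements per block are enough, and at what error? We answer it for the model

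$$y_t=\mathcal A_t(X_t+E_t)+\sigma_0z_t\in\mathbb R^p,\qquad t=1,2,\dots\tag{2}$$

Here $\mathcal A_t(Z)=(\langle A_{t,i},Z\rangle_F)_{i\le p}$, and all entries of the $A_{t,i}$ and $z_t$ are independent standard normal variables. The matrices $X_t,E_t\in\mathbb R^{n\times n}$ are deterministic, with $\|E_t\|_F\le e$ and $0\le\sigma_0\le e$.

### A. Contributions

Let $\delta$ bound the motion of the subspaces per block, and let $\tau=nr/p\ge1$.

1. With $(1+\eta)r^2+O(1)$ measurements per block, we attain error $O(\delta\tau+e)$ on most blocks (Theorem 1). This holds from a cold start if $\delta\lesssim\tau^{-2}$, and with one coarse prior otherwise. For accuracies below $\exp(-n/r)$ we need $p\gtrsim r^2$. We assume nothing about condition numbers, incoherence, or how often a direction is active.
2. The leading term $r^2$ is necessary even when both subspaces are known. For $\tau\ge8$, no estimator has error of smaller order than $\min\{1,\delta\tau\}$ (Theorem 2).
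3. In the FDD model with Gaussian pilots, $O(r)$ pilots per block suffice without any prior. The error is of optimal order when there are at least $16$ times as many antennas as pilots (Theorem 3).

### B. Related Works and Key Differences

Subspace weighting was introduced by Aravkin et al. [2] and analyzed in [1], [3], [4], [5]. Yang and Ma [6] recently studied completion with inexact side information. These works treat one matrix with a supplied prior. In [4] the number of measurements is expected to approach $r^2$ as the prior becomes accurate. We reach this count for a sequence of matrices.

The closest dynamic result is due to Xu and Davenport [7]. There, one factor of the matrix follows a random walk, the estimator is rank-constrained, and the sensing theorem needs order $n$ measurements per block. In our model, consecutive matrices may be orthogonal, and $p$ need not grow with $n$.

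For a stream of vectors, Zhang and Balzano [8] prove local improvement of GROUSE from compressive data, with a fixed subspace and isotropic coefficients. Piecewise constant subspaces with missing entries are treated in [9]. The batch guarantees in [10], [11] concern a fixed subspace and depend on conditioning and incoherence. Vectorizing $X_t$ does not lead to Theorem 1, since it replaces order $nr$ subspace parameters by order $n^2r^2$.

We use several known ideas:

- A free core plus a low-rank correction appears in [12], and the unsquared data term in [13].
- Adding a back-projected residual is the usual debiasing step [14]. Exponential forgetting is classical in subspace tracking [15].
- We use the self-normalized bound and log-determinant potential of [16]. Related potentials appear in online low-rank approximation with complete data [17].
- The computational benefit of a coarse initial guess is known in tensor PCA [18].

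The new ingredients are the weighting of each block by its own held-out residual, and a slow memory that learns the coarse prior needed by a fast one.

### C. Outline and Notations

Section II reviews the single-block guarantee and defines the drift model. Section III contains the algorithm and main results, Section IV treats FDD massive MIMO, and Section V concludes. The proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The singular values of $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, and $[Z]_j$ is a best approximation of rank at most $j$. The orthogonal projection onto $\mathcal U$ is $P_{\mathcal U}$, and $\Pi^\perp=I-\Pi$.

## II. Single-Block Recovery and the Drift Model

Theorem 2 of [1] shows that (1) is stable when the restricted isometry constant of order $32r$ is below a threshold, which depends on the weights and the principal angles. Any such condition makes $\mathcal A$ injective on the matrices supported on $r$ fixed rows. It therefore forces $p\ge nr$, however accurate the prior is. We work in the complementary range $p\le nr$.

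**Definition 1.** We call $(X_t)$ an *$(r,\delta)$-sequence* if $\|X_t\|_F\le1$ and there are $r$-dimensional subspaces $\mathcal U_t,\mathcal V_t$ such that

$$X_t=P_{\mathcal U_t}X_tP_{\mathcal V_t},\qquad\|P_{\mathcal U_{t+1}}-P_{\mathcal U_t}\|\le\delta,\qquad\|P_{\mathcal V_{t+1}}-P_{\mathcal V_t}\|\le\delta .$$

Thus $\delta$ bounds the sines of the principal angles between consecutive blocks.

A sequence may vanish while its subspaces move far away, and the next nonzero block then has no useful history. We therefore count the inaccurate blocks:

$$\mathrm{Bad}_N(\varepsilon):=\mathbb E\,\#\{t\le N:\ \|\widehat X_t-X_t\|_F>\varepsilon\}.$$

## III. Residual Weighting

Fix $\eta\in(0,1)$, a target accuracy $\varepsilon>0$, and a constant $b\ge2$. Set

$$r'=r+\Big\lfloor\frac{\eta r}8\Big\rfloor,\quad k=\Big\lfloor\frac{\eta p}8\Big\rfloor,\quad a=\frac\eta{48},\quad j=\Big\lfloor\frac{a^2p}{32n}\Big\rfloor,\quad\kappa=\frac{8\cdot10^6n}{a^2},\tag{3}$$

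and let the two memory lengths be $L_1=b\tau$ and $L_2=b\tau^2$.

**Algorithm 1.** Keep three $n\times n$ matrices $S_u,S_v,S_c$, initially zero. At the start of a block, let $\Pi_u,\Pi_v,\Pi_c$ project onto their $r'$ leading eigenvectors, with ties broken by a fixed rule. These are the fine column prior, the fine row prior and the coarse row prior. Put $\mathcal R(Z)=Z-\Pi_uZ\Pi_v$. Split the data into the first $p-k$ measurements $(\mathcal A',y')$ and the last $k$ measurements $(\mathcal A'',y'')$.

1. *Estimate.* Compute
$$\widehat Z\in\arg\min_Z\ \|y'-\mathcal A'(Z)\|_2+\sqrt n\,\|\mathcal R(Z)\|_*\tag{4}$$
and output $\widehat X=\Pi_u\widehat Z\Pi_v+[\mathcal R(\widehat Z)]_j$.

2. *Weight the block.* Draw $g\sim N(0,I_k)$ and put
$$\rho=y''-\mathcal A''(\widehat X)+\varepsilon g,\qquad w=\frac k{\|\rho\|_2},\qquad W=w\widehat X+\frac{\mathcal A''^*(\rho)}{\|\rho\|_2}.$$

3. *Weight the directions.* From the SVD $w\Pi_u^\perp\widehat X=\sum_i\sigma_iu_iv_i^{\rm T}$, form
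$$Q=\Pi_u^\perp-\sum_{i:\ \sigma_i^2>\kappa}\big(1-\sqrt\kappa/\sigma_i\big)u_iu_i^{\rm T}.$$

4. *Update.*
$$\begin{aligned}S_u&\leftarrow(1-1/L_1)S_u+W\Pi_cW^{\rm T},\\S_v&\leftarrow(1-1/L_1)S_v+W^{\rm T}\Pi_uW,\\S_c&\leftarrow(1-1/L_2)S_c+W^{\rm T}Q^2W.\end{aligned}$$

If a row prior $\widetilde{\mathcal V}_t$ is supplied, use $\Pi_c=P_{\widetilde{\mathcal V}_t}$ and omit $Q$ and $S_c$.

Each block costs one convex program and a few spectral decompositions, which we treat as exact. Only $O(n^2)$ numbers are stored between blocks.

**Theorem 1.** *For all $\eta,\gamma\in(0,1)$ there are constants $b,C$, depending only on $\eta$ and $\gamma$, with the following property. Let $(X_t)$ be an $(r,\delta)$-sequence observed through (2). Suppose that*

$$(1+\eta)r^2+C\le p\le nr,\qquad C(\delta\tau+e)\le\varepsilon,\qquad0<\varepsilon\le\tfrac12,$$

*and that either $\varepsilon\ge\exp(-n/r)$ or $p\ge Cr^2$. Then Algorithm 1 satisfies the following for every $N$.*

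*(i) Without any prior, if $\delta\le1/(C\tau^2)$, then*
$$\mathrm{Bad}_N(\varepsilon)\le\gamma N+C\big(\tau^2+\tau\log(1/\varepsilon)\big).$$

*(ii) Suppose deterministic priors $\widetilde{\mathcal V}_t$ of dimension between $r$ and $2r$ are supplied, whose $r$ principal angles with $\mathcal V_t$ are at most $60^\circ$. Then, with no further condition on $\delta$,*
$$\mathrm{Bad}_N(\varepsilon)\le\gamma N+C\tau\log(1/\varepsilon).$$

*Proof.* See Appendix B.

**Remark 1.** A block with error $d\gg\varepsilon$ enters the memories with weight of order $d^{-2}$. A missed direction is therefore learned equally fast at every scale, which is why no condition number appears. The slow memory $S_c$ averages long enough to find the row space in noise. It only needs constant accuracy, so its lag $\delta\tau^2$ does not enter the error.

**Theorem 2.** *Let $e=0$ and consider any estimator, even one that sees all $N$ blocks.*

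*(a) If $p\le(1-\eta)r^2$, there is an $(r,0)$-sequence with known subspaces for which $\mathrm{Bad}_N(\sqrt\eta/3)\ge3N/32$.*

*(b) Let $n\ge100$, $r\le n/2$, $\delta>0$ and $N\ge\tau\ge8$. There is an $(r,\delta)$-sequence with a known constant row space for which*
$$\mathrm{Bad}_N\big(\min\{1,\delta\tau\}/400\big)\ge N/4 .$$

*Proof.* See Appendix C.

**Remark 2.** Take $\gamma<1/4$ and $N$ large. Wherever both theorems apply, the best noiseless error attainable on all but a fraction $\gamma$ of the blocks is of order $\delta nr/p$, with no logarithmic factor.

The next result indicates why part (i) of Theorem 1 restricts $\delta$.

**Proposition 1.** *Let $X_t=c_tuv^{\rm T}$ for $t\le N$, where $u,v$ are uniform unit vectors, the $c_t$ are uniform signs, and all are independent. Let $\mathbb P_1$ be the law of the noiseless data $(\mathcal A_t,y_t)_{t\le N}$. Let $\mathbb P_0$ be the law in which the $y_t$ are replaced by independent standard Gaussian vectors. If $x:=N(pD/n)^2<1$, then every polynomial $f$ of degree at most $D$ satisfies*
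$$|\mathbb E_1f-\mathbb E_0f|^2\le\frac x{1-x}\operatorname{Var}_0f .$$

*Proof.* See Appendix C.

**Remark 3.** A $(1,\delta)$-sequence can alternate between $\lceil\pi/(2\delta)\rceil$ such blocks, with fresh $u,v$, and equally many zero blocks. If $\delta\gg D^2\tau^{-2}$, polynomials of degree $D$ cannot detect a given active stretch. This is low-degree evidence [19] that, in rank one, the condition in (i) is needed for efficient algorithms up to logarithmic factors. It is not a proof of hardness.

## IV. FDD Massive MIMO

A base station with $M$ antennas sends a pilot matrix $\Phi_t\in\mathbb C^{T\times M}$ to $K$ users, who feed back their observations

$$Y_t=\Phi_t(H_t+E_t)+\sigma_0Z_t\in\mathbb C^{T\times K}.$$

All real and imaginary parts of the entries of $\Phi_t$ and $Z_t$ are independent standard normal variables. The matrices $H_t,E_t$ are deterministic, with $\|H_t\|_F\le1$, $\|E_t\|_F\le e$ and $\sqrt K\sigma_0\le e$.

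The columns of $H_t$ lie in an $r$-dimensional subspace $\mathcal U_t\subset\mathbb C^M$, such as the span of $r$ steering vectors, and $\|P_{\mathcal U_{t+1}}-P_{\mathcal U_t}\|\le\delta$. Path gains and Doppler phases are otherwise unrestricted. We define $\mathrm{Bad}_N$ with $H_t$ in place of $X_t$.

**Theorem 3.** *Put $\tau=Mr/T$. For every $\gamma\in(0,1)$ there is a constant $C$ such that, if $Cr\le T\le M$, $0<\varepsilon\le1/2$ and $\varepsilon\ge C(\delta\tau+e)$, a causal polynomial-time estimator without any prior achieves*
$$\mathrm{Bad}_N(\varepsilon)\le\gamma N+C\tau\log(1/\varepsilon)\qquad\text{for all }N.$$

*Conversely, let $M\ge100$, $r\le M/2$, $T\le M/16$, $\delta>0$ and $N\ge\tau$. Then every estimator has $\mathrm{Bad}_N(\min\{1,\delta\tau\}/800)\ge N/4$ on some noiseless sequence.*

*Proof.* See Appendix D.

**Remark 4.** In this range, order $r+\delta Mr/\varepsilon$ pilots per block give accuracy $\varepsilon$ on most blocks. After the transient, the number of antennas matters only through the product $\delta M$.

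## V. Conclusion

Under slow drift and Gaussian measurements, unknown subspaces can be acquired and tracked with asymptotically as few measurements per block as known subspaces require. The resulting error $\delta nr/p$ is of optimal order. Our constants are large, and we report no simulations. We leave open the range $\tau^{-2}\ll\delta\ll\tau^{-1}$ without a prior, as well as non-Gaussian measurements.

## Appendix A: Necessary Lemmas

### A. Truncated Energy

Define

$$\psi(Z):=\sum_i\min\{\sigma_i(Z)^2,n\}=\min_{Z'}\big\{\|Z-Z'\|_F^2+n\operatorname{rank}Z'\big\},$$

where the equality follows from the Eckart–Young theorem. The first form shows that $\psi(Z)\le\|Z\|_F^2$, that $\psi(2Z)\le4\psi(Z)$, and that multiplying by a contraction does not increase $\psi$. The second gives

$$\psi(Y+Z)\le2\psi(Y)+2\psi(Z),\qquad\psi(Y+Z)\le\psi(Y)+n\operatorname{rank}Z.\tag{5}$$

We also use Mirsky's inequality: the $\ell_1$ and $\ell_2$ distances between the singular value vectors of $Y$ and $Z$ are at most $\|Y-Z\|_*$ and $\|Y-Z\|_F$, respectively.

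### B. One Block

**Lemma 1.** *Let $p\ge\max\{(1+\eta)r^2,24/\eta\}$. Fix projections $\Pi_u,\Pi_v$ of rank $r'$ and a matrix $Y$. Let $y'=\mathcal A'(Y)+\sigma_0z$ and $R=\mathcal R(Y)$. With probability at least $1-2\exp(-a^2p/2)$, Step 1 gives*
$$\|\widehat X-Y\|_F\le\frac{19}a\big(\|R-[R]_j\|_F+\sigma_0\big).$$

*Proof.* See Appendix E.

### C. One Memory

For $\Sigma\succeq0$, let $\operatorname{tail}(\Sigma)$ be the sum of all but its $r$ largest eigenvalues. Then $\operatorname{tail}(\Sigma)\le\operatorname{Tr}(P_{\mathcal U}^\perp\Sigma)$ for every $r$-dimensional $\mathcal U$.

**Lemma 2.** *Let $r'=r+\lfloor\eta r/8\rfloor<n$, $L\ge2$, $\omega=1-1/L$, $h,d>0$, $B\ge3$ and $\exp(-n)\le\zeta\le1/18$. Let $W_t=\overline W_t+G_t$ be random matrices with $n$ rows. Let $(\mathcal F_t)$ be a filtration such that $\overline W_t$ is $\mathcal F_t$-measurable and $G_t$ is $\mathcal F_{t+1}$-measurable.*

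*Assume there are $\mathcal F_t$-measurable numbers $d_t\in[0,d]$ such that, given $\mathcal F_t$ and for every unit vector $v$, the vector $G_t^{\rm T}v$ is centered Gaussian with covariance $\preceq I$ and of trace in $[d_t-1,d_t]$. Put*
$$S_t=\sum_{i=0}^{t-1}\omega^iW_{t-i}W_{t-i}^{\rm T},\qquad\Sigma_t=\sum_{i=0}^{t-1}\omega^i\overline W_{t-i}\overline W_{t-i}^{\rm T},$$
*and let $\Pi_t$ project onto $r'$ leading eigenvectors of $S_{t-1}$. Suppose that for all $t$:*

- *(H1) $\mathbb E\operatorname{tail}(\Sigma_t)\le\zeta^2\eta hL/8$;*
- *(H2) $\mathbb E\operatorname{Tr}\Sigma_t\le\zeta^2BhL$;*
- *(H3) $\nu:=\zeta hL/r\ge200\big(n+L+\sqrt{ndL}+\min\{r\log B,dL\}\big)$.*

*Then*
$$\mathbb E\,\#\{t\le N:\ \psi(\Pi_t^\perp\overline W_t)>h\}\le32\zeta N+L\log B .$$

*Proof.* See Appendix F.

The matrices $\overline W_t$ may depend arbitrarily on the past. This allows the three memories to feed one another.

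## Appendix B: Proof of Theorem 1

Set $\zeta=\gamma/100$ and $h=10^{-6}a^2k$, so that $\kappa=8nk/h$. We choose $b$ large in terms of $\eta,\gamma$, and then $C\ge b^2$ large in terms of $\eta,\gamma,b$. Since $C\le p\le n^2$, we may assume $k\ge\max\{4,\eta p/16\}$ and $\exp(-n)\le\zeta$. Also $r'^2\le(1+\eta/3)r^2<p$, so $r'<n$. We omit the index $t$ when possible.

### A. The Law of $W$

Put

$$D=X+E-\widehat X,\qquad s^2=\|D\|_F^2+\sigma_0^2+\varepsilon^2,\qquad\chi=\|\rho\|_2/s .$$

Condition on the earlier blocks and on $(\mathcal A',y')$. The $\rho_i$ are independent $N(0,s^2)$, so $\chi^2$ is chi-squared with $k$ degrees of freedom. For the held-out measurement matrices $A_i$, the Gaussian matrices $A_i-\rho_iD/s^2$ are independent of each other and of $\rho$. Each has covariance $I-D\otimes D/s^2$.

Let $\mathcal F_t$ be generated by the earlier blocks, $(\mathcal A',y')$ and $\rho$. It follows that $W=\overline W+G$, where $G$ is, given $\mathcal F_t$, centered Gaussian with that covariance. Since $w=k/(\chi s)$,

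$$\overline W=w\widehat X+\chi\frac Ds=w(X+E)+\xi\frac Ds,\qquad\xi:=\chi-\frac k\chi.\tag{6}$$

Write $\overline W=wX+\Delta$. From $\mathbb E\chi^{-2}=1/(k-2)$ and $s\ge\varepsilon$ we obtain

$$\mathbb Ew^2\le\frac{2k}{\varepsilon^2},\qquad\mathbb E\xi^2=\frac{2k}{k-2}\le4,\qquad\mathbb E\|\Delta\|_F^2\le q:=\frac{4ke^2}{\varepsilon^2}+8.\tag{7}$$

The ratio $q/k$ tends to zero as $C\to\infty$. In particular we may assume $q\le k$.

Let $\Lambda$ be an $\mathcal F_t$-measurable contraction and $v$ a unit vector. The conditional covariance of $(G\Lambda)^{\rm T}v$ is $\Lambda^{\rm T}(I-ff^{\rm T})\Lambda$, where $f=D^{\rm T}v/s$ has norm at most one. Thus $G\Lambda$ satisfies the noise assumption of Lemma 2 with $d_t=\|\Lambda\|_F^2$. The same holds for $G^{\rm T}\Lambda$.

### B. The Fast Memories

Apply Lemma 2 to $W\Pi_c$, with $L=L_1$ and $d=2r$. We have $\|P_{\mathcal U_t}^\perp X_{t-i}\|_F\le i\delta$ and $\sum_ii^2\omega^i\le2L^3$. Hence (7) gives

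$$\mathbb E\operatorname{tail}(\Sigma_t)\le L\big(8k\delta^2L^2/\varepsilon^2+2q\big),\qquad\mathbb E\operatorname{Tr}\Sigma_t\le5kL/\varepsilon^2 .$$

Since $\delta L/\varepsilon\le b/C$, (H1) holds for large $C$. Condition (H2) holds with $B=B_0/\varepsilon^2$, where $B_0=5k/(\zeta^2h)$ depends only on $\eta,\gamma$.

For (H3), we have $\nu=\zeta hbn/p\ge c_1bn$ with $c_1=c_1(\eta,\gamma)>0$. Because $r^2\le p$,

$$L\le bn/\sqrt p\le n,\qquad\sqrt{ndL}\le n\sqrt{2b}.$$

If $\varepsilon\ge\exp(-n/r)$, then $r\log B\le n(2+\log B_0)$. If $p\ge Cr^2$, then $dL\le2n$. So (H3) holds once $c_1b\ge200(4+\log B_0+\sqrt{2b})$.

The same argument applies to $W^{\rm T}\Pi_u$, with $\mathcal V_t$ in place of $\mathcal U_t$. Therefore each of

$$\psi(\Pi_u^\perp\overline W\Pi_c)\le h,\qquad\psi(\Pi_u\overline W\Pi_v^\perp)\le h\tag{8}$$

fails on at most $32\zeta N+L_1\log(B_0/\varepsilon^2)$ blocks in expectation.

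### C. The Slow Memory

This step is needed only in case (i). We have $Q=Q\Pi_u^\perp$, $\|Q\|\le1$ and $\operatorname{rank}(\Pi_u^\perp\widehat X)\le j$. Thus $wQ\widehat X$ has at most $j$ nonzero singular values, each at most $\sqrt\kappa$. By (6),

$$\|Q\overline W-wQ\widehat X\|_F\le\chi,\qquad\|Q\overline W\|_F\le\sqrt{j\kappa}+\chi.\tag{9}$$

Since $j\kappa\le10^6p$, there is $C_1=C_1(\eta)\ge1$ with $\mathbb E\|Q\overline W\|_F^2\le C_1k$. Consequently $\mathbb E\|wQX\|_F^2\le4C_1k$. The rows of $X_{t-i}$ lie in $\mathcal V_{t-i}$, so

$$\|(Q\overline W)_{t-i}P_{\mathcal V_t}^\perp\|_F\le i\delta\,\|(wQX)_{t-i}\|_F+\|\Delta_{t-i}\|_F .$$

Apply Lemma 2 to $W^{\rm T}Q$, with $L=L_2$ and $d=n$. The preceding bounds give

$$\mathbb E\operatorname{tail}(\Sigma_t)\le L\big(16C_1k\delta^2L^2+2q\big),\qquad\mathbb E\operatorname{Tr}\Sigma_t\le C_1kL .$$

The drift term carries no factor $\varepsilon^{-2}$, which is the purpose of $Q$. Since $\delta L\le b/C$, (H1) holds for large $C$. Condition (H2) holds with the constant $B_1=C_1k/(\zeta^2h)$.

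Finally, $\nu\ge c_1bn\tau$, while $L\le n\tau$ and $\sqrt{ndL}=\sqrt b\,n\tau$. So (H3) holds once $c_1b\ge200(2+\log B_1+\sqrt b)$. Therefore

$$\psi(Q\overline W\Pi_c^\perp)\le h\tag{10}$$

fails on at most $32\zeta N+L_2\log B_1$ blocks in expectation.

### D. Good Blocks Are Accurate

Call a block *good* if all of the following hold:

- the inequalities (8), and in case (i) also (10);
- $\chi^2\le2k$, $\xi^2\le h$ and $\|\Delta\|_F^2\le h$;
- the conclusion of Lemma 1 for $Y=X+E$.

The last two items fail with probability at most $2/k+(4+q)/h+2\exp(-a^2p/2)$, which is at most $\zeta$ for large $C$. Since $97\zeta\le\gamma$, the expected number of blocks that are not good obeys the bounds in the theorem. It remains to bound the error on a good block.

We first show that

$$\psi(\Pi_u^\perp\overline W)\le34h.\tag{11}$$

*Case (i).* By (8), $\psi(Q\overline W\Pi_c)\le h$. With (10) and (5), this gives $\psi(Q\overline W)\le4h$.

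Let $m$ be the number of indices with $\sigma_i^2>\kappa$ in Step 3. The first $m$ singular values of $wQ\widehat X$ equal $\sqrt\kappa$. By (9) and Mirsky's inequality, at most $4\chi^2/\kappa\le h/n$ of the first $m$ singular values of $Q\overline W$ are below $\sqrt\kappa/2$. Each of the others contributes $n$ to $\psi(Q\overline W)$, so there are at most $4h/n$ of them. Hence $nm\le5h$. Since $\Pi_u^\perp-Q$ has rank $m$, (5) gives $\psi(\Pi_u^\perp\overline W)\le9h$.

*Case (ii).* The angle condition gives $X\Pi_cX^{\rm T}\succeq XX^{\rm T}/4$. Using (5), (8) and $\|\Delta\|_F^2\le h$,

$$\psi(w\Pi_u^\perp X)\le4\psi(w\Pi_u^\perp X\Pi_c)\le16h .$$

One more application of (5) proves (11).

Now $\mathcal R(\overline W)=\Pi_u^\perp\overline W+\Pi_u\overline W\Pi_v^\perp$, so $\psi(\mathcal R(\overline W))\le70h$. Put $R=\mathcal R(X+E)$. By (6) and $\xi^2\le h$, we get $\psi(wR)\le142h$.

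The number of singular values of $wR$ above $\sqrt n$ is an integer not exceeding $142h/n\le a^2p/(32n)$, so it is at most $j$. Hence $w^2\|R-[R]_j\|_F^2\le142h$. Since $w^2\ge k/(2s^2)$,

$$\|R-[R]_j\|_F\le0.017\,as .$$

Lemma 1 now gives $\|D\|_F\le s/3+19e/a$. Substituting $s\le\|D\|_F+e+\varepsilon$ and rearranging,

$$\|\widehat X-X\|_F\le\|D\|_F+e\le\varepsilon/2+30e/a\le\varepsilon$$

for $C\ge60/a$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

For Theorem 2 it suffices to prove the bounds on average over a random sequence.

### A. Part (a)

Draw the $X_t$ independently and uniformly from the unit sphere of the matrices supported on the top left $r\times r$ corner. Within that space, let $X_t^0$ be the projection of $X_t$ onto the kernel of $\mathcal A_t$, which has dimension at least $\eta r^2$.

Changing the sign of $X_t^0$ preserves the law of $X_t$ and all the data. So, given the data and $\|X_t^0\|_F$, the error is at least $\|X_t^0\|_F$ with probability at least $1/2$. Moreover, $\mathbb E\|X_t^0\|_F^2\ge\eta$ and $\mathbb E\|X_t^0\|_F^4\le3(\mathbb E\|X_t^0\|_F^2)^2$. By the Paley–Zygmund inequality, $\|X_t^0\|_F\ge\sqrt\eta/2$ with probability at least $3/16$. ∎

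### B. Part (b)

Let $L=\lfloor\tau/8\rfloor\ge\tau/16$ and divide time into epochs of length $2L$. For each epoch, draw an independent $\Theta\in\mathbb R^{(n-r)\times r}$ with independent $N(0,1/(9n))$ entries. At position $i\in\{1,\dots,2L\}$ of the epoch, set

$$X=\frac1{\sqrt{2r}}\begin{bmatrix}I_r&0\\\alpha_i\Theta&0\end{bmatrix},\qquad\alpha_i=\min\{\delta,1/L\}\cdot\min\{i,2L-i\}.\tag{12}$$

Replace $\Theta$ by zero if $\|\Theta\|>1$, an event of probability at most $\exp(-n/2)$. The projections onto the graphs of two matrices differ in norm by at most the norm of the difference of the matrices. Since $\alpha_{2L}=0$, we obtain an $(r,\delta)$-sequence.

Fix an epoch and ignore the replacement in it. This changes probabilities by at most $\exp(-n/2)$. The data reveal at most $2Lp\le nr/4$ linear functionals of $\Theta$. Its posterior law is therefore an isotropic Gaussian, of variance $1/(9n)$ per coordinate, on an affine space of dimension $m\ge nr/4$.

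A ball has the largest Gaussian measure when it is centered at the mean, and $\mathbb P(\chi_m^2<m/2)\le8/m$. Thus every estimate of $\Theta$ has squared error at least $r/72$ with probability at least $1-32/n$. Restoring the replacement, the error at position $i$ is at least $\alpha_i/12$ with probability at least $2/3$.

At least $L$ positions in each epoch have $\min\{i,2L-i\}\ge L/2$, and hence $\alpha_i\ge\min\{1,\delta\tau\}/32$. There are at least $N/2-L\ge3N/8$ such blocks among the first $N$. ∎

### C. Proposition 1

The supremum of $|\mathbb E_1f-\mathbb E_0f|^2/\operatorname{Var}_0f$ is the sum of the squared $\mathbb P_1$-means of the nonconstant orthonormal Hermite polynomials of degree at most $D$. For one measurement of a matrix with $\|X\|_F=1$,

$$\mathbb E\big[h_\alpha(A)h_l(\langle A,X\rangle_F)\big]=\mathbf 1_{\{|\alpha|=l\}}\sqrt{l!/\alpha!}\,X^\alpha .$$

Multiplying by the same expression for $X'$ and summing over $|\alpha|=l$ gives $\langle X,X'\rangle_F^l$. So the supremum is the sum of the coefficients of $z,\dots,z^{\lfloor D/2\rfloor}$ in the formal series

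$$\mathbb E\prod_{t\le N}\big(1-z\,c_tc_t'\beta\big)^{-p},\qquad\beta=\langle u,u'\rangle\langle v,v'\rangle,$$

where primes denote an independent copy.

Averaging over the signs removes the odd powers from each factor. Since $\binom{p+2i-1}{2i}\le p^{2i}$ and $\binom{N+i-1}i\le N^i$, the coefficient of $z^{2i}$ is at most $(Np^2)^i\,\mathbb E\beta^{2i}$. Finally, $\mathbb E\beta^{2i}\le((2i-1)!!/n^i)^2\le(i/n)^{2i}$. The sum is therefore at most $\sum_{i\ge1}x^i$. ∎

## Appendix D: Proof of Theorem 3

### A. Upper Bound

Keep only $\operatorname{Re}Y_t$, and stack the real and imaginary parts of $H_t$ and of $E_t$. This gives a real Gaussian model with $n=2M$, subspaces of dimension $2r$, and the same $\delta$. We use Lemma 2 with $2r$ in place of $r$ and $\eta=1/2$, so that $r'\le3r$. Set

$$k=\lfloor T/2\rfloor,\qquad h=10^{-4}k,\qquad\zeta=\gamma/200,\qquad L=b\tau .$$

The estimator keeps one memory $S$. Let $\widehat U$ contain its $r'$ leading eigenvectors, and put $\Pi=\widehat U\widehat U^{\rm T}$. From the first $T-k$ pilots, output

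$$\widehat H=\widehat U(\Phi'\widehat U)^\dagger Y'.$$

Then draw a fresh uniform $c\in\{\pm1\}^K$. Apply Step 2 of Algorithm 1 to the vector estimate $\widehat Hc$ and the held-out data $(\Phi'',Y''c)$. Update $S\leftarrow(1-1/L)S+WW^{\rm T}$.

Include $c$ in $\mathcal F_t$. The noise in $Yc$ is Gaussian with variance $K\sigma_0^2\le e^2$. Thus Appendix B-A applies to the vector $x=(H+E)c$, with $D=x-\widehat Hc$ and $s^2=\|D\|_2^2+K\sigma_0^2+\varepsilon^2$.

The bound on $\mathbb Ew^2$ holds conditionally on $c$, and $\mathbb E\|Zc\|_2^2=\|Z\|_F^2$ for fixed $Z$. So (H1) and (H2) follow as in Appendix B-B, with $B=B_0/\varepsilon^2$. Here $d=1$, so (H3) follows from $\nu\ge500(n+L)$. This holds for large $b$ and $C$, because $\nu/n$ is at least a constant times $b$, and $\nu/L$ is at least a constant times $T/r$.

For large $C$, with probability at least $1-\zeta$, we have both $\sigma_{\min}(\Phi'\widehat U)\ge\sqrt{T-k}/2$ and

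$$\|Y'c-\Phi'\Pi x\|_2\le2\sqrt{T-k}\,\big(\|\Pi^\perp x\|_2+e\big).$$

On this event, $\|D\|_2\le5\|\Pi^\perp x\|_2+4e$. Also, $\chi^2\le2k$ and $\xi^2\le h$ with probability at least $1-\zeta$.

Suppose these events hold and $\psi(\Pi^\perp\overline W)\le h$. Since $h<n$, we have $\|\Pi^\perp\overline W\|_2^2\le h$, and (6) gives $\|\Pi^\perp x\|_2\le\sqrt{8h/k}\,s$. Hence $\|D\|_2\le s/6+4e$, which implies $\|D\|_2\le\varepsilon/5+5e\le\varepsilon/4$. By Lemma 2,

$$\sum_{t\le N}\mathbb P(\|D_t\|_2>\varepsilon/4)\le34\zeta N+L\log B .$$

Finally, $D=(H+E-\widehat H)c$, and this matrix is independent of $c$. Since $\mathbb E\|Zc\|_2^4\le3\|Z\|_F^4$, the Paley–Zygmund inequality gives

$$\mathbb P\big(\|H+E-\widehat H\|_F>\varepsilon/2\big)\le\tfrac{16}3\,\mathbb P(\|D\|_2>\varepsilon/4).$$

Summing over $t$ and using $e\le\varepsilon/2$ proves the upper bound.

### B. Lower Bound

Use the construction (12) with $n=M$ and $L=r\lfloor M/(16T)\rfloor\in[\tau/32,\tau/16]$. Let the first column of $H_t$ cycle through the $r$ columns of $2^{-1/2}\begin{bmatrix}I_r\\\alpha_i\Theta\end{bmatrix}$, and let the other columns vanish.

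In an epoch, each column of $\Theta$ is seen through at most $4LT/r\le M/4$ real functionals. At least $M/4$ of its dimensions remain free. As in Appendix C-B, the error is at least $\alpha_i/12$ with probability at least $2/3$. On at least $3N/8$ blocks we have $\alpha_i\ge\min\{1,\delta\tau\}/64$. ∎

## Appendix E: Proof of Lemma 1

Gordon's theorem [20] states that, for $m$ standard Gaussian measurements and a subset $\mathcal S$ of the unit sphere,

$$\inf_{H\in\mathcal S}\|\mathcal A'(H)\|_2\ge\sqrt{m-1}-\mathbb E\sup_{H\in\mathcal S}\langle G,H\rangle_F-x$$

with probability at least $1-\exp(-x^2/2)$. Here $G$ is a standard Gaussian matrix.

In our case $m=p-k$, so $m-1\ge(1-\eta/6)p$. Also $r'^2\le(1+\eta/3)r^2\le(1-\eta/3)p$. Therefore $\sqrt{m-1}-r'\ge4a\sqrt p$.

Let $\mathcal S$ consist of the unit matrices with $\sqrt n\|\mathcal R(H)\|_*\le a\sqrt p$. On $\mathcal S$,

$$\langle G,H\rangle_F\le\|\Pi_uG\Pi_v\|_F+\|G\|\,\|\mathcal R(H)\|_* ,$$

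so the expected supremum is at most $r'+2a\sqrt p$. Take $x=a\sqrt p$. On Gordon's event,

$$a\sqrt p\,\|H\|_F\le\|\mathcal A'(H)\|_2+\sqrt n\,\|\mathcal R(H)\|_*\qquad\text{for all }H,\tag{13}$$

because the second term alone suffices when $H/\|H\|_F\notin\mathcal S$.

Put $\theta=\|R-[R]_j\|_F$, $R_0=\mathcal R([R]_j)$ and $Z_0=\Pi_uY\Pi_v+R_0$. Then $\operatorname{rank}R_0\le2j$. Since $\mathcal R$ is an orthogonal projection, $\mathcal R(Z_0)=R_0$ and $\|Y-Z_0\|_F\le\theta$. With probability at least $1-\exp(-p/2)$, the Gaussian vector $u=y'-\mathcal A'(Z_0)$ satisfies $\|u\|_2\le2\sqrt p(\theta+\sigma_0)$.

Let $H=\widehat Z-Z_0$. Mirsky's inequality gives

$$\|R_0+\mathcal R(H)\|_*\ge\|R_0\|_*+\|\mathcal R(H)\|_*-2\sqrt{2j}\,\|H\|_F .$$

Comparing the values of (4) at $\widehat Z$ and $Z_0$ therefore yields

$$\|\mathcal A'(H)\|_2+\sqrt n\,\|\mathcal R(H)\|_*\le2\|u\|_2+2\sqrt{2jn}\,\|H\|_F .$$

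Since $2\sqrt{2jn}\le a\sqrt p/2$, (13) implies $\|H\|_F\le8(\theta+\sigma_0)/a$. Hence $\|\widehat Z-Y\|_F\le9(\theta+\sigma_0)/a$. Finally,

$$\|\widehat X-\widehat Z\|_F\le\|\mathcal R(\widehat Z)-[R]_j\|_F\le\|\widehat Z-Y\|_F+\theta,$$

and the triangle inequality completes the proof. ∎

## Appendix F: Proof of Lemma 2

Put $\varphi(\Sigma)=\log\det(I+\Sigma/\nu)$. By concavity of the logarithm,

$$\varphi(\Sigma)\le r\log\Big(1+\frac{\operatorname{Tr}\Sigma}{r\nu}\Big)+\frac{\operatorname{tail}(\Sigma)}\nu.\tag{14}$$

### A. Comparing $S_t$ with $\Sigma_t$

Fix $t$ and write $S=\Sigma+J+J^{\rm T}+\Gamma$, where

$$J=\sum_i\omega^i\overline W_{t-i}G_{t-i}^{\rm T},\qquad\Gamma=\sum_i\omega^iG_{t-i}G_{t-i}^{\rm T}.$$

Let $\mu=\sum_i\omega^id_{t-i}\le dL$. By (H1), (H2), Markov's inequality and (14), with probability at least $1-2\zeta$,

$$\operatorname{tail}(\Sigma)\le\eta r\nu/8,\qquad\varphi(\Sigma)\le2r\log B.\tag{15}$$

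Fix a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points, and let $v$ be a point of the net.

*The quadratic term.* After conditional centering, $\|G_{t-i}^{\rm T}v\|_2^2$ has conditional moment generating function at most $\exp(2d\lambda^2)$ for $|\lambda|\le1/4$. For the weighted sum, the bound is $\exp(2dL\lambda^2)$. The weighted conditional means add up to a number in $[\mu-L,\mu]$. Chernoff's bound gives

$$|v^{\rm T}\Gamma v-\mu|\le L+16n+6\sqrt{ndL}$$

except with probability $2\exp(-4n)$. By a union bound over the net, with probability at least $1-2\exp(-n)$,

$$\|\Gamma-\mu I\|\le32\big(n+L+\sqrt{ndL}\big).\tag{16}$$

*The cross term.* For fixed $x\in\mathbb R^n$, successive conditioning gives $\mathbb E\exp(x^{\rm T}Jv-x^{\rm T}\Sigma x/2)\le1$. As in [16], integrate over $x\sim N(0,I/\nu)$ to get

$$\mathbb E\exp\Big(\tfrac12\|(\Sigma+\nu I)^{-1/2}Jv\|_2^2-\tfrac12\varphi(\Sigma)\Big)\le1 .$$

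Let $\beta=\|(\Sigma+\nu I)^{-1/2}J\|$. By Markov's inequality and the net, $\beta^2\le2\varphi(\Sigma)+16n$ with probability at least $1-\exp(-n)$. The Cauchy–Schwarz inequality also gives $\beta^2\le\|\Gamma\|\le dL+\|\Gamma-\mu I\|$.

Let $\mathcal E_t$ be the intersection of these events, so that $\mathbb P(\mathcal E_t)\ge1-5\zeta$. On $\mathcal E_t$, (15), (16) and (H3) imply $2\beta^2+\|\Gamma-\mu I\|\le\nu/2$. For every unit $v$,

$$2|v^{\rm T}Jv|\le\tfrac12v^{\rm T}(\Sigma+\nu I)v+2\beta^2 .$$

Consequently,

$$\tfrac12\Sigma-\nu I\preceq S-\mu I\preceq\tfrac32\Sigma+\nu I.\tag{17}$$

Since $r'+1-r\ge\eta r/8$, (15) gives $\lambda_{r'+1}(\Sigma)\le\nu$. Hence $\lambda_{r'+1}(S)-\mu\le5\nu/2$. For a unit vector $v$ in the range of $\Pi_{t+1}^\perp$, the lower bound in (17) then gives $v^{\rm T}(\Sigma+\nu I)v\le8\nu$. Thus $\|(\Sigma+\nu I)^{1/2}\Pi_{t+1}^\perp\|^2\le8\nu$, which is equivalent to

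$$\Pi_{t+1}^\perp\preceq8\nu(\Sigma_t+\nu I)^{-1}\qquad\text{on }\mathcal E_t.\tag{18}$$

For $t=0$, (18) always holds.

### B. The Potential

Since $\Sigma_t=\omega\Sigma_{t-1}+\overline W_t\overline W_t^{\rm T}$,

$$\ell_t:=\varphi(\Sigma_t)-\varphi(\omega\Sigma_{t-1})=\log\det\Big(I+\overline W_t^{\rm T}(\omega\Sigma_{t-1}+\nu I)^{-1}\overline W_t\Big)\ge0 .$$

On $\mathcal E_{t-1}$, use (18), $\nu\ge n$, and $\log(1+x)\ge8x/9$ for $0\le x\le1/8$. This gives

$$\ell_t\ge\sum_i\log\Big(1+\frac{\sigma_i(\Pi_t^\perp\overline W_t)^2}{8\nu}\Big)\ge\frac{\psi(\Pi_t^\perp\overline W_t)}{9\nu}.$$

Forgetting lowers the potential only slightly. If $\Sigma$ has eigenvalues $\lambda_i$, then, since $\omega\ge1/2$,

$$\varphi(\Sigma)-\varphi(\omega\Sigma)\le\frac1L\sum_i\frac{\lambda_i}{\nu+\omega\lambda_i}\le\frac{2r+\operatorname{tail}(\Sigma)/\nu}L .$$

For $\Sigma=\Sigma_{t-1}$, the expectation of the right side is at most $3r/L$ by (H1). Also $\mathbb E\varphi(\Sigma_N)\le2r\log B$, by (14), (H1), (H2) and Jensen's inequality. Telescoping gives

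$$\mathbb E\sum_{t\le N}\ell_t\le2r\log B+3rN/L .$$

Every $t$ for which $\mathcal E_{t-1}$ holds and $\psi(\Pi_t^\perp\overline W_t)>h$ contributes at least $h/(9\nu)=r/(9\zeta L)$ to this sum. The expected number of such $t$ is therefore at most $27\zeta N+18\zeta L\log B$. Adding $5\zeta N$ for the failures of $\mathcal E_{t-1}$ proves the lemma. ∎
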